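\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\hW}{\widehat{W}}
\begin{document}

\title{Sparse splittings for complex systems with an indefinite matrix term: sharp bounds for a damped Helmholtz problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse splittings for complex indefinite systems}
\institute{}
\maketitle

\begin{abstract}
Damped time-harmonic equations lead to complex symmetric systems $(W+iT)x=b$ with $W$ indefinite and $T$ positive definite. Axelsson, Pourbagher and Salkuyeh solve them by an alternating iteration that converges for every splitting $W=W_1-W_2$ into positive definite matrices. We ask how much a better sparse splitting can gain. Consider the five-point discretization of $-\Delta-\sigma_1+i\sigma_2$ on the unit square, with $100\le\sigma_1\le h^{-2}$ and $\sqrt{\sigma_1}/4\le\sigma_2\le\sigma_1$. With the best parameter, their splitting needs of order $\kappa=\sigma_1/\sigma_2$ iterations. We allow all splittings of stencil radius $r\ge2$, and put $\ell=rh\sqrt{\sigma_1}$ and $\mu=\kappa(\ell^{-1}+\ell^{-2})$. The best convergence time, measured by the accumulated squared errors and residuals, has order $1+\min\{\kappa,\mu\}$. In this measure no stencil shorter than a wavelength gains more than a constant factor. If transient growth is tolerated and the two-by-two block form of the system may also be split, the least number of iterations that halves the error has order $1+\min\{\kappa,\sqrt\mu\}$. The square root is attained, in an energy norm, by a noncommuting splitting. The bounds concern the stationary iteration with exact inner solves, and not its Krylov acceleration.
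\end{abstract}

\section{Introduction}\label{sec1}

Time-harmonic wave problems with damping give rise to linear systems
\begin{equation}\label{sys}
(W+iT)x=b,
\end{equation}
where $W$ is real, symmetric and indefinite, and $T$ is real symmetric positive definite (spd). The standard example is the Helmholtz equation $-\Delta u-\sigma_1u+i\sigma_2u=f$ on the unit square with Dirichlet conditions. On an $m\times m$ interior grid with $h=1/(m+1)$, central differences give
\begin{equation}\label{helm}
W=K-\sigma_1h^2I,\qquad T=\sigma_2h^2I,\qquad K=I\otimes V_m+V_m\otimes I,
\end{equation}
with $V_m={\rm tridiag}(-1,2,-1)$.

For semidefinite $W$ there are methods whose rate does not depend on the matrices \cite{AK,BBC}. Methods for indefinite $W$ include MPNS \cite{WL} and SNSS \cite{PS}; later work is reviewed in \cite{MS}. Axelsson, Pourbagher and Salkuyeh \cite{APS} write $W=W_1-W_2$ with $W_1,W_2$ spd and iterate
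\begin{equation}\label{iter}
\left\{\begin{array}{rcl}
(\alpha T+iW_2)x^{(k+\frac12)}&=&((\alpha-1)T+iW_1)x^{(k)}-ib,\\[2pt]
(\alpha T-iW_1)x^{(k+1)}&=&((\alpha-1)T-iW_2)x^{(k+\frac12)}-ib,
\end{array}\right.
\end{equation}
where $\alpha\ge1$. This is their {\bf Method III}. Their {\bf Methods I and II} are the case $\alpha=1$ with the half steps in the opposite order. Both subsystems are of the definite type, and the iteration converges for every splitting. For (\ref{helm}) they use $W_1=K$ and $W_2=\sigma_1h^2I$, which we call the \emph{standard splitting}. It needs of order $\alpha+\kappa^2/\alpha$ iterations per digit, where $\kappa=\sigma_1/\sigma_2$.

The splitting is far from unique. If one takes the positive and negative parts of $T^{-1/2}WT^{-1/2}$, then Method I terminates after one iteration, but the subsystems are dense. We determine how much can be gained while they stay sparse. A splitting has \emph{radius} $r$ if $W_1$ and $W_2$ couple only grid points whose indices differ by at most $r$ in each direction. The entries may be arbitrarily large and may vary from point to point. We also admit splittings of the \emph{block form}
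\begin{equation}\label{block}
\left[\begin{pmatrix}0&W\\W&0\end{pmatrix}+i\begin{pmatrix}T&0\\0&T\end{pmatrix}\right]
\begin{pmatrix}{\rm Re}\,x\\ i\,{\rm Im}\,x\end{pmatrix}
=\begin{pmatrix}i\,{\rm Im}\,b\\ {\rm Re}\,b\end{pmatrix}.
\end{equation}
This is a rescaling of the usual real form. It is again a system of type (\ref{sys}), with two unknowns at each grid point.

Speed is measured in two ways, defined in Section \ref{sec2}. The \emph{halving time} is the number of iterations that halves every initial error or residual. The \emph{mean time} is the worst-case sum of the squared relative errors, or residuals, over all iterations, so it also charges for transient growth. For (\ref{helm}) we assume
\begin{equation}\label{range}
100\le\sigma_1\le h^{-2},\qquad \tfrac14\sqrt{\sigma_1}\le\sigma_2\le\sigma_1,
\end{equation}
which covers all Helmholtz tests in \cite{APS}, and we put
\begin{equation}\label{mu}
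\kappa=\sigma_1/\sigma_2,\qquad \ell=rh\sqrt{\sigma_1},\qquad \mu=\kappa(\ell^{-1}+\ell^{-2}).
\end{equation}
Thus $\ell/2\pi$ is the stencil radius in wavelengths. For $r\ge2$ we prove the following orders, with upper and lower bounds that agree up to absolute constants.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & standard splitting & best of radius $r$\\ \hline
Method III, best $\alpha$, mean time & $\kappa$ & $1+\min\{\kappa,\mu\}$\\
Method III, best $\alpha$, halving time & $\kappa$ & $1+\min\{\kappa,\sqrt\mu\}$\\
Methods I and II, halving time & $\kappa^2$ & $1+\min\{\kappa^2,\mu\}$\\ \hline
\end{tabular}
\end{center}
The lower bounds hold for both (\ref{sys}) and (\ref{block}). The first line is attained on (\ref{sys}). The gains in the other two lines are attained on (\ref{block}), in an energy norm. For example, with a fixed number of points per wavelength, radius two already lowers the halving time to the square root of its standard value, and no bounded radius gives a better order. On meshes with $r^2\sigma_1^2h^2\le\sigma_2$ the standard splitting has the optimal order in all three lines.

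The analysis in \cite{APS,PS} gives upper bounds for a given splitting. We know of no earlier lower bound that holds for all sparse splittings. Lower bounds on the number of matrix-vector products, such as \cite{DEM}, do not apply, because (\ref{iter}) contains exact solves. Several of our tools are classical. The identity (\ref{energy}) below is the usual energy argument for Peaceman--Rachford iterations \cite{LM}, also familiar from domain decomposition for the Helmholtz equation \cite{BD}. The polynomial lemmas are weighted variants of results on the approximation of $|w|$ that go back to Bernstein and Jackson \cite{DL}. The matrix absolute value was proposed as a target for preconditioners in \cite{VK}. The diagonal blocks of our simplest block splitting are those of the saddle point preconditioner of \cite{MGW}, rescaled.

We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $\preceq$ for the semidefinite order. A scalar added to a matrix stands for a multiple of $I$. As in \cite{APS}, $\hW=T^{-1/2}WT^{-1/2}$ and $\hW_j=T^{-1/2}W_jT^{-1/2}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $s\asymp t$ means $ct\le s\le Ct$.

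Section \ref{sec2} derives conditions that every fast splitting must satisfy. Section \ref{sec3} constructs sparse splittings for general systems. The lower bounds for the Helmholtz equation are proved in Section \ref{sec4}, and Section \ref{sec5} contains concluding remarks.

\section{Arbitrary matrix splittings}\label{sec2}

Let $W=W_1-W_2$ with $W_1,W_2$ real symmetric positive semidefinite. Everything in this section applies to (\ref{block}) as well. Put
\[
e_k=T^{1/2}(x^{(k)}-x),\qquad f_k=(1-i\hW)e_k,\qquad \|e\|_*=\|(\alpha-i\hW_1)e\|.
\]
Then $\|f_k\|$ is the norm of the residual multiplied by $T^{-1/2}$. We call $\|\cdot\|_*$ the energy norm. The errors satisfy
\begin{equation}\label{err}
\begin{aligned}
(\alpha+i\hW_2)e_{k+\frac12}&=(\alpha-1+i\hW_1)e_k,\\
(\alpha-i\hW_1)e_{k+1}&=(\alpha-1-i\hW_2)e_{k+\frac12}.
\end{aligned}
\end{equation}
Hence $e_{k+1}=Be_k$, where
\begin{equation}\label{IB}
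I-B=(2\alpha-1)(\alpha-i\hW_1)^{-1}(\alpha+i\hW_2)^{-1}(1-i\hW).
\end{equation}
Taking squared norms in (\ref{err}) gives
\begin{equation}\label{energy}
\|e_k\|_*^2-\|e_{k+1}\|_*^2=(2\alpha-1)\bigl(\|e_k\|^2+\|e_{k+\frac12}\|^2\bigr).
\end{equation}
In particular $e_k\to0$. Reversing the order of the half steps amounts to exchanging $W_1$ and $W_2$ and conjugating the errors. With this exchange in the energy norm, all our bounds hold for either order, so the case $\alpha=1$ covers Methods I and II.

\begin{definition}
The \emph{halving time} $n$ is the least integer such that at least one of the inequalities
\[
\|e_n\|\le\tfrac12\|e_0\|,\qquad \|e_n\|_*\le\tfrac12\|e_0\|_*,\qquad \|f_n\|\le\tfrac12\|f_0\|
\]
holds for all $e_0$. The \emph{mean time} $N$ is the least number such that, for all $e_0$,
\[
\sum_{k=0}^\infty\|e_k\|^2\le N\|e_0\|^2\qquad\mbox{and}\qquad\sum_{k=0}^\infty\|f_k\|^2\le N\|f_0\|^2 .
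\]
\end{definition}

A lower bound for $n$ thus holds in each of the three norms. If the relative errors and residuals are at most $\Gamma2^{-k/t}$ for all $k$, with $t\ge1$, then $N\le2\Gamma^2t$.

The two times agree when $\hW_1$ and $\hW_2$ commute. To see this, set
\[
\epsilon(\xi)=\frac{2\alpha-1}{\alpha^2+\xi^2}.
\]
In the commuting case $B$ is normal and commutes with $\hW_1$ and $\hW$. A joint eigenvalue $(\xi_1,\xi_2)$ of $(\hW_1,\hW_2)$ gives an eigenvalue of $B$ with squared modulus $(1-\epsilon(\xi_1))(1-\epsilon(\xi_2))$. Let $M_0$ be the largest value of $\min\{\xi_1,\xi_2\}$. Then $(1-\epsilon(M_0))^2\le\rho(B)^2\le1-\epsilon(M_0)$, and therefore
\begin{equation}\label{comm}
n\asymp N=\frac1{1-\rho(B)^2}\asymp\alpha+\frac{M_0^2}{\alpha}.
\end{equation}
The next theorem needs no commutativity.

\begin{theorem}\label{T1}
For every splitting and every $\alpha\ge1$, each of the inequalities
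\begin{align}
\alpha^2+\hW_j^2&\preceq 8n\alpha\,(1+\hW^2),\label{necA}\\
\alpha^2+\hW_j^2&\preceq 10N\,(\alpha+\hW^2/\alpha)\label{necB}
\end{align}
holds for at least one $j\in\{1,2\}$.
\end{theorem}

\begin{proof}
Let $Q=I+B+\dots+B^{n-1}$. By the Cauchy--Schwarz inequality and (\ref{energy}),
\[
\|Qe\|^2\le n\sum_{k\ge0}\|B^ke\|^2\le\frac{n}{2\alpha-1}\|e\|_*^2 .
\]
We have $(I-B)^{-1}=(I-B^n)^{-1}Q=Q(I-B^n)^{-1}$. Use the first expression if $\|B^n\|\le\frac12$ and the second if $\|B^n\|_*\le\frac12$. In both cases
\[
\|(I-B)^{-1}e\|^2\le\frac{4n}{2\alpha-1}\|(\alpha-i\hW_1)e\|^2\qquad\mbox{for all }e.
\]
By (\ref{IB}) this says that
\[
\|(1-i\hW)^{-1}(\alpha+i\hW_2)\|^2\le4n(2\alpha-1).
\]
Passing to the adjoint gives $\|(\alpha-i\hW_2)u\|^2\le8n\alpha\|(1+i\hW)u\|^2$ for all $u$, which is (\ref{necA}) with $j=2$.

The residuals are propagated by $(1-i\hW)B(1-i\hW)^{-1}$. By (\ref{IB}), the transpose of this matrix is the iteration matrix for the opposite order of the half steps. So if $n$ iterations halve every residual, the argument above gives (\ref{necA}) with $j=1$.

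The first equation in (\ref{err}) can be written $(\alpha+i\hW_2)(e_{k+\frac12}-e_k)=-f_k$. Hence $\|e_{k+\frac12}\|\le\|e_k\|+\|f_k\|/\alpha$. Summing (\ref{energy}) over $k$, we obtain
\[
\|e_0\|_*^2\le2\alpha N\bigl(3\|e_0\|^2+2\alpha^{-2}\|f_0\|^2\bigr).
\]
Since $\|f_0\|^2=\|e_0\|^2+\|\hW e_0\|^2$ and $\alpha\ge1$, this implies (\ref{necB}) with $j=1$. \qed
\end{proof}

Thus, for a splitting to be fast, $W_1$ and $W_2$ must each be small on every vector on which their difference is small.

\section{Sparse matrix splittings}\label{sec3}

We now construct splittings from polynomials in $\hW$. If $T$ is diagonal and $p$ has degree $r$, then $T^{1/2}p(\hW)T^{1/2}$ couples only unknowns at distance at most $r$ in the graph of $W$. For (\ref{helm}) it has radius $r$. Throughout this section
\begin{equation}\label{nu}
0<a_1\le a_2,\qquad \nu=\frac{\sqrt{a_1a_2}}{r}+\frac{a_2}{r^2}.
\end{equation}
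The number $\nu$ is the length scale that polynomials of degree $r$ on $[-a_1,a_2]$ can resolve near zero. The following weight is used for both the upper and the lower bounds.

\begin{lemma}\label{L1}
For $r\ge1$ there is a real polynomial $E$ of degree at most $2r-2$ such that
\[
E(w)\asymp\frac{\nu^2}{(|w|+\nu)^2},\qquad -a_1\le w\le a_2 .
\]
\end{lemma}

\begin{proof}
Let $\tau_r$ be the Chebyshev polynomial of degree $r$ for $[-a_1,a_2]$, with maximum modulus one there, and let $z=4i\nu$. The affine map of the interval onto $[-1,1]$ takes $z$ to $\cosh(\gamma+i\phi)$, where $\gamma>0$ and
\[
\cosh\gamma=\frac{|z+a_1|+|z-a_2|}{a_1+a_2}.
\]
We have $|z-a_2|\ge a_2$ and $|z+a_1|^2=a_1^2+16\nu^2\ge(a_1+4a_2/r^2)^2$. Hence $\cosh\gamma\ge1+2/r^2$, so $\sinh\gamma\ge2/r$ and
\[
|\tau_r(z)|\ge\sinh r\gamma\ge r\sinh\gamma\ge2 .
\]
The function $R(w)=(1-\tau_r(w)/\tau_r(z))/(1-w/z)$ is a polynomial of degree $r-1$. For real $w$ put $E(w)=|R(w)|^2$. On the interval,
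\[
\tfrac14\le E(w)\bigl(1+w^2/(16\nu^2)\bigr)\le\tfrac94,
\]
which proves the lemma. \qed
\end{proof}

Integrating the weight gives an approximate sign function.

\begin{lemma}\label{L2}
For $r\ge2$ there are a real polynomial $g$ of degree at most $r-1$ and numbers $g_+\asymp1$, $g_-\asymp1$ such that, on $[-a_1,a_2]$,
\[
-g_-\le g\le g_+,\qquad \frac{w}{g(w)}\asymp|w|+\nu,\qquad (g_+-g)(g+g_-)\le\frac{C\nu}{|w|+\nu}.
\]
At $w=0$ the quotient is defined by continuity.
\end{lemma}

\begin{proof}
Let $l=\lfloor r/2\rfloor$ and $a_1'=\max\{a_1,a_2/l^2\}\le a_2$. Let $\nu'$ be the value of (\ref{nu}) for $a_1'$, $a_2$ and $l$. Then $\nu\le\nu'\le18\nu$ and $\nu'\le2a_1'$. Lemma \ref{L1} provides $E$ of degree at most $2l-2$ with $E\asymp\nu^2/(|w|+\nu)^2$ on $[-a_1',a_2]$. Put
\[
g(w)=\frac1\nu\int_0^wE(t)\,dt,\qquad g_+=g(a_2),\qquad g_-=-g(-a_1').
\]
Then $g$ is increasing and $g(w)/w\asymp1/(|w|+\nu)$. Since $a_2\ge a_1'\ge\nu/2$, we get $g_\pm\asymp1$. For $w\ge0$,
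\[
g_+-g(w)\le C\int_w^\infty\frac{\nu\,dt}{(t+\nu)^2}=\frac{C\nu}{w+\nu}.
\]
The same estimate holds for $g(w)+g_-$ when $w\le0$. \qed
\end{proof}

For the block form we use noncommuting matrices. In an eigenbasis of $\hW$ the iteration will decouple into problems of order two, of the following kind.

\begin{lemma}\label{L3}
Let $X$ be a real symmetric $2\times2$ matrix with off-diagonal entry $w/2$ and eigenvalues $0\le\xi_1\le\xi_2$. Let $J={\rm diag}(1,-1)$. For the splitting $\hW_1=X$, $\hW_2=JXJ$ and all $k\ge1$,
\[
1-\rho(B)\ge\tfrac12\min\{\epsilon(\xi_1),\,(1+w^2)\epsilon(\xi_2)\},\qquad
\|B^k\|_*\le3\rho(B)^{(k-1)/2}.
\]
\end{lemma}

\begin{proof}
Write $\epsilon_j=\epsilon(\xi_j)$, so that $0<\epsilon_2\le\epsilon_1\le1$. Put
\[
G=J(\alpha-1+iX)(\alpha-iX)^{-1},\qquad \widehat B=(\alpha-iX)B(\alpha-iX)^{-1}.
\]
Then $\widehat B=\overline GG$, $\|\widehat B\|\le1$ and $\|B^k\|_*=\|\widehat B^k\|$. The determinant of $\widehat B$ is $D=|\det G|^2=(1-\epsilon_1)(1-\epsilon_2)$. Its trace is real, and
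\[
{\rm tr}\,\widehat B=|G_{11}|^2+|G_{22}|^2+2\,{\rm Re}(\overline{G_{12}}G_{21})
\ge2|G_{11}G_{22}|-2|G_{12}G_{21}|\ge-2\sqrt D .
\]
If ${\rm tr}\,\widehat B\le2\sqrt D$, both eigenvalues have modulus $\sqrt D\le1-\epsilon_1/2$. Otherwise they are real, with $0\le\lambda_1<\lambda_2\le1$. In that case $\lambda_1\ge D\ge1-2\epsilon_1$, and (\ref{IB}) gives
\begin{equation}\label{det}
(1-\lambda_1)(1-\lambda_2)=\det(I-B)=\epsilon_1\epsilon_2(1+w^2).
\end{equation}
Hence $1-\lambda_2\ge\epsilon_2(1+w^2)/2$, and the first claim follows.

Let $t$ be the off-diagonal entry in a Schur form of $\widehat B$. From $\det(I-\widehat B^*\widehat B)\ge0$ we get $|t|^2\le(1-|\lambda_1|^2)(1-|\lambda_2|^2)$. The off-diagonal entry of the $k$th power is $t\sum_{j<k}\lambda_1^j\lambda_2^{k-1-j}$. With $\rho=\rho(B)$, its modulus is at most
\[
|t|\rho^{\frac{k-1}2}\sum_{j<k}|\lambda_1|^{\frac j2}|\lambda_2|^{\frac{k-1-j}2}
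\le\frac{|t|\,\rho^{\frac{k-1}2}}{\sqrt{(1-|\lambda_1|)(1-|\lambda_2|)}}\le2\rho^{\frac{k-1}2}.
\]
The diagonal part has norm $\rho^k$, which gives the second claim. \qed
\end{proof}

The factor $1+w^2$ has no counterpart in (\ref{comm}). It allows $\hW_1$ and $\hW_2$ to be very large on nearly the same vector, provided that $|w|$ is large. This is the source of the square root in part (b) below.

\begin{theorem}\label{T2}
Let the spectrum of $\hW$ lie in $[-a_1,a_2]$, let $r\ge2$, and let $\nu$ be as in (\ref{nu}).
\begin{itemize}
\item[\rm(a)] The system (\ref{sys}) has an spd splitting in which $\hW_1$ and $\hW_2$ are polynomials in $\hW$ of degree at most $r$, and for all $\alpha\ge1$,
\[
n\asymp N\le C(\alpha+\nu^2/\alpha).
\]
\item[\rm(b)] The block form (\ref{block}) has an spd splitting whose scaled blocks are polynomials in $\hW$ of degree at most $r$, and for all $\alpha\ge1$ and $k\ge0$,
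\[
\|B^k\|_*\le C\exp\Bigl(-\frac{ck}{\alpha+\nu/\alpha}\Bigr).
\]
In particular $n\le C(\alpha+\nu/\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $g$ and $g_\pm$ from Lemma \ref{L2}. All estimates below are for $w\in[-a_1,a_2]$.

(a) We have $g+g_-\ge g_-$ for $w\ge0$, and $g_+-g\ge g_+$ for $w\le0$. The lemma therefore gives
\[
0\le\max\{w,0\}-w\,\frac{g+g_-}{g_++g_-}\le C_1\nu
\]
with an absolute constant $C_1$. Put
\[
p_1=w\,\frac{g+g_-}{g_++g_-}+2C_1\nu,\qquad p_2=p_1-w .
\]
Then $\min\{p_1,p_2\}=p_1-\max\{w,0\}$ lies between $C_1\nu$ and $2C_1\nu$. The matrices $\hW_j=p_j(\hW)$ are spd, and (\ref{comm}) proves the claim.

(b) By Lemma \ref{L2}, the function
\[
d(w)=\frac wg\cdot\frac{(g_+-g)(g+g_-)}{g_+g_-}=\frac wg-w\,\frac{g-g_++g_-}{g_+g_-}
\]
satisfies $0\le d\le C_2\nu$ with an absolute constant $C_2$. The second expression shows that $P=w/g-d+C_2\nu$ is a polynomial of degree at most $r$. It satisfies $0\le P-w/g\le C_2\nu$. With $s=\sqrt{1+\nu}$ define
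\[
X(w)=I+\frac12\begin{pmatrix}P(w)/s&w\\ w&s\,w\,g(w)\end{pmatrix}.
\]
Since
\[
X(w)-JX(w)J=\begin{pmatrix}0&w\\w&0\end{pmatrix},
\]
substituting $\hW$ for $w$ in $X$ and $JXJ$ gives a scaled splitting of (\ref{block}).

If $P$ is replaced by $w/g$, then $X-I$ becomes positive semidefinite and singular. Hence the eigenvalues of $X(w)$ satisfy
\[
1\le\xi_1\le1+\frac{C_2\nu}{2s}\le Cs
\]
and
\[
\xi_2\le{\rm tr}\,X\le2+C\Bigl(\frac{|w|+\nu}{s}+s|w|\Bigr)\le Cs\sqrt{1+w^2}.
\]
So the splitting is spd. Also $s^2\le\alpha^2+\nu$, and therefore both $\epsilon(\xi_1)$ and $(1+w^2)\epsilon(\xi_2)$ are at least $c/(\alpha+\nu/\alpha)$. In an orthonormal eigenbasis of $\hW$, the iteration is an orthogonal direct sum of iterations of the kind treated in Lemma \ref{L3}. That lemma completes the proof. \qed
\end{proof}

In part (b), the ratios between the three norms vary by at most a fixed power of $2+a_2$. Hence $C(\alpha+\nu/\alpha)\log((2+a_2)/\varepsilon)$ iterations reduce both $\|e_k\|$ and $\|f_k\|$ by a factor $\varepsilon<1$.

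\section{The Helmholtz equation}\label{sec4}

We now show that for (\ref{helm}) no splitting of radius $r$ improves on these constructions and the standard splitting. Testing a splitting with plane waves will produce two nonnegative polynomials whose difference is $w$. Such polynomials cannot be small at zero unless they grow quickly.

\begin{lemma}\label{L4}
Let $r\ge1$, $M\ge0$ and $L\ge1$, and let $a_1,a_2,\nu$ be as in (\ref{nu}). Suppose that $p_1,p_2$ are real polynomials of degree at most $r$ such that, on $[-a_1,a_2]$,
\[
p_1(w)-p_2(w)=w,\qquad 0\le p_j(w)\le M+L|w|,\quad j=1,2 .
\]
Then $M\ge c\min\{a_1,\nu/L\}$.
\end{lemma}

\begin{proof}
Let $q$ be a polynomial of degree $d$ with $|q|\le1$ on $[-1,1]$. Markov's inequality states that $|q'|\le d^2$ there, and Bernstein's inequality gives $|\partial_\theta^2\,q(\cos\theta)|\le d^2$; see \cite[Chapter 4]{DL}. Since $\partial_\theta^2\,q(\cos\theta)=q''\sin^2\theta-q'\cos\theta$, they imply
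\begin{equation}\label{BM}
|q''(t)|\le\min\{d^4,\ 2d^2/(1-t^2)\},\qquad -1<t<1 .
\end{equation}

Put $F_j=p_jE$, with $E$ from Lemma \ref{L1}. These polynomials have degree at most $3r$, and
\[
0\le F_j\le C(M+L\nu)\ \mbox{ on }[-a_1,a_2],\qquad F_j(0)\le CM .
\]
Moreover $F_1'(0)-F_2'(0)=E(0)\ge c$. For $|w|\le a_1/2$ we have $(w+a_1)(a_2-w)\ge a_1a_2/4$. Rescaling (\ref{BM}), we obtain for such $w$
\[
|F_j''(w)|\le C(M+L\nu)\min\Bigl\{\frac{r^4}{a_2^2},\frac{r^2}{a_1a_2}\Bigr\}\le\frac{C(M+L\nu)}{\nu^2}.
\]
Let $0<t\le a_1/2$. As in Glaeser's inequality \cite{Gl}, Taylor's formula and $F_j(\pm t)\ge0$ give
\[
|F_j'(0)|\le\frac{F_j(0)}t+\frac t2\max_{|w|\le t}|F_j''(w)| .
\]
Adding these bounds for $j=1,2$, we find an absolute constant $C_3\ge1$ with
\[
1\le C_3\Bigl(\frac Mt+\frac{tM}{\nu^2}+\frac{tL}{\nu}\Bigr).
\]
Choose $t=\min\{a_1,\nu/L\}/(2C_3)$. The last term then contributes at most $\frac12$. The middle term is at most the first, because $t\le\nu$. Hence $M\ge t/(4C_3)$. \qed
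\end{proof}

\begin{theorem}\label{T3}
Let $W$ and $T$ be given by (\ref{helm}), assume (\ref{range}), and let $\kappa,\mu$ be as in (\ref{mu}) with $r\ge1$. Consider any splitting of radius $r$ of (\ref{sys}) or (\ref{block}) into real symmetric positive semidefinite matrices. Then for every $\alpha\ge1$,
\[
n\ge c\Bigl(\alpha+\frac{\min\{\kappa^2,\mu\}}{\alpha}\Bigr),\qquad
N\ge c\Bigl(\alpha+\min\Bigl\{\frac{\kappa^2}{\alpha},\,\mu\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Consider first (\ref{sys}). Index the grid points by $z=(z_1,z_2)\in\{1,\dots,m\}^2$. For $0\le\theta\le\pi$ define the unit vector
\[
u_\theta(z)=\chi(z)e^{i\theta z_1},\qquad \chi(z)=2h\sin(\pi hz_1)\sin(\pi hz_2).
\]
The addition formulas give $Ku_\theta=\lambda(\theta)u_\theta+v_\theta$, where
\begin{align*}
\lambda(\theta)&=4(1-\cos\pi h)+2\cos(\pi h)(1-\cos\theta),\\
v_\theta(z)&=-4ih\sin\theta\,\sin(\pi h)\cos(\pi hz_1)\sin(\pi hz_2)e^{i\theta z_1}.
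\end{align*}
The vector $v_\theta$ is orthogonal to $u_\theta$. Since $h\le1/10$, we have $\lambda(\theta)\ge\frac12\sin^2\theta$, and so
\[
\|v_\theta\|^2\le4\pi^2h^2\sin^2\theta\le8\pi^2h^2\lambda(\theta).
\]

Put $w=u_\theta^*\hW u_\theta=(h^{-2}\lambda(\theta)-\sigma_1)/\sigma_2$. This is an affine function of $\cos\theta$. As $0\le\lambda(0)\le2\pi^2h^2$ and $\lambda(\pi)=4$, it ranges over an interval $[-a_1,a_2]$ with
\[
\tfrac45\kappa\le a_1\le\kappa,\qquad \frac3{\sigma_2h^2}\le a_2\le\frac4{\sigma_2h^2}.
\]
Thus $a_1\le a_2$, and the number in (\ref{nu}) satisfies $\nu\asymp\mu$. By (\ref{range}),
\[
\|\hW u_\theta-wu_\theta\|^2=\frac{\|v_\theta\|^2}{\sigma_2^2h^4}
\le8\pi^2\,\frac{\sigma_1+\sigma_2w}{\sigma_2^2}\le8\pi^2(16+|w|).
\]
Consequently
\begin{equation}\label{quasi}
\|\hW u_\theta\|\le C(1+|w|).
\end{equation}

Since $\hW_j$ is real and symmetric,
\[
u_\theta^*\hW_ju_\theta=\sum_{z,z'}\hW_j(z,z')\,\chi(z)\chi(z')\cos\bigl((z_1-z_1')\theta\bigr).
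\]
Only terms with $|z_1-z_1'|\le r$ occur. The sum is therefore a polynomial $p_j(w)$ of degree at most $r$. On $[-a_1,a_2]$ we have
\[
p_1-p_2=w,\qquad 0\le p_j(w)\le\|\hW_ju_\theta\| .
\]
For the block form, the vectors $(u_\theta,u_\theta)/\sqrt2$ have these same properties, including (\ref{quasi}). The rest of the proof applies to both forms.

Test (\ref{necA}) and (\ref{necB}) with $u_\theta$ and use (\ref{quasi}). The value of $\theta$ for which $w=0$ gives $\alpha^2\le Cn\alpha$ and $\alpha^2\le CN\alpha$, that is,
\begin{equation}\label{alpha}
n\ge c\alpha,\qquad N\ge c\alpha .
\end{equation}
For general $\theta$ we get
\begin{align}
p_j(w)&\le C\sqrt{n\alpha}\,(1+|w|),\label{pA}\\
p_j(w)&\le C\bigl(\sqrt{N\alpha}+\sqrt{N/\alpha}\,|w|\bigr).\label{pB}
\end{align}
Each bound holds at first for one $j$. It then holds for both, with a larger $C$, because $|p_1-p_2|=|w|$, $n\alpha\ge1$ and $N/\alpha\ge c$.

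Apply Lemma \ref{L4} to (\ref{pA}), with $M=L=C\sqrt{n\alpha}$. Either $M\ge ca_1$ or $ML\ge c\nu$, and hence $n\alpha\ge c\min\{\kappa^2,\mu\}$.

Next apply it to (\ref{pB}), with $M=C\sqrt{N\alpha}$ and $L=C\sqrt{N/\alpha}$. By (\ref{alpha}) we may assume $L\ge1$. The same alternative now gives $N\alpha\ge c\kappa^2$ or $N\ge c\mu$. Together with (\ref{alpha}), these are the stated bounds. \qed
\end{proof}

The proof uses sparsity in one grid direction only. So the theorem also covers block banded splittings with dense blocks along the grid lines.

\begin{theorem}\label{T4}
Assume (\ref{helm}) and (\ref{range}), and let $r\ge2$.
\begin{itemize}
\item[\rm(a)] For each $\alpha\ge1$, the least halving time among all spd splittings of radius $r$ of (\ref{sys}) and (\ref{block}) has order
\[
\alpha+\min\{\kappa^2,\mu\}/\alpha .
\]
Its minimum over $\alpha$ has order $1+\min\{\kappa,\sqrt\mu\}$.
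\item[\rm(b)] The infimum of the mean time over all $\alpha\ge1$ and all spd splittings of radius $r$ of (\ref{sys}) has order
\[
1+\min\{\kappa,\mu\}.
\]
Admitting the block form does not change this order.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{T3} and the inequality $\alpha+t^2/\alpha\ge\max\{1,2t\}$.

The standard splitting commutes and has $M_0=\kappa$. By (\ref{comm}) it has $n\asymp N\asymp\alpha+\kappa^2/\alpha$. The spectrum of $\hW$ lies in $[-\kappa,8/(\sigma_2h^2)]$, and for this interval $\nu\asymp\mu$. For (a), take the better of the standard splitting and the one in Theorem \ref{T2}(b). The minimum over $\alpha$ is attained in order at $\alpha=1+\min\{\kappa,\sqrt\mu\}$. For (b), take the better of the standard splitting and the one in Theorem \ref{T2}(a), with $\alpha=1+\min\{\kappa,\mu\}$. \qed
\end{proof}

Under (\ref{range}) these theorems have three consequences.

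First, if the stencil radius is at most one wavelength, then $\mu\ge\kappa/2\pi$. The standard splitting with $\alpha=\kappa$, which is the choice made in \cite{APS}, then has the optimal mean time up to a constant factor. Any such splitting whose relative errors and residuals are bounded by $\Gamma2^{-k/t}$, with $t\ge1$, must have $\Gamma^2t\ge c\kappa$. Faster decay is possible only with a large prefactor $\Gamma$.

Second, if $r^2\sigma_1^2h^2\le\sigma_2$, then $\mu\ge\kappa^2$. The standard splitting then has the optimal order in both measures and for every $\alpha$. For bounded $r$ this is a natural mesh condition. It asks that the dispersion error of the scheme, which is of order $\sigma_1^2h^2$, should not exceed the damping. For $\sigma_1=k^2$ and $\sigma_2=k$ it is the familiar requirement that $k^3h^2$ be bounded \cite{IB}.

Third, along a family of problems with $\kappa\to\infty$, either time can be kept bounded if and only if $rh$ is at least a fixed multiple of $\sqrt{\sigma_1}/\sigma_2$. This is the distance over which the waves decay.

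\begin{example}\rm
For $r=2$ the block construction has a simple semidefinite variant, valid for any system (\ref{sys}). Let $a\ge\|\hW\|$ and $s=\sqrt a$, and split the first matrix in (\ref{block}) as
\[
\frac12\begin{pmatrix}sT&W\\W&s^{-1}WT^{-1}W\end{pmatrix}
-\frac12\begin{pmatrix}sT&-W\\-W&s^{-1}WT^{-1}W\end{pmatrix}.
\]
In Lemma \ref{L3} we now have $\xi_1=0$ and
\[
\xi_2^2=w^2+\frac{(a-w^2)^2}{4a}\le w^2+\frac a4(1+w^2).
\]
For $\alpha=1$ one eigenvalue of $B$ is zero and (\ref{det}) gives the other. For general $\alpha$ we use the lemma. This yields
\[
\rho(B)\le\frac a{a+4}\quad(\alpha=1),\qquad
\rho(B)\le1-\frac{2\alpha-1}{2\alpha^2+a/2}\quad(\alpha\ge1).
\]
For the test $\sigma_1=1000$, $\sigma_2=10$, $m=64$ of \cite{APS} one may take $a=3280$. The formulas give the following values of $1-\rho(B)$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & standard splitting & block splitting\\ \hline
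Method I & $\approx5.0\cdot10^{-5}$ & $\ge1.2\cdot10^{-3}$\\
Method III & $\approx5.0\cdot10^{-3}$ \ ($\alpha=100$) & $\ge1.7\cdot10^{-2}$ \ ($\alpha=29$)\\ \hline
\end{tabular}
\end{center}
This compares outer iterations only. The block subsystems are larger and have wider stencils, and we make no claim about computing time.
\end{example}

\section{Conclusion}\label{sec5}

We have determined, up to absolute constants, how far the choice of a sparse splitting can accelerate the iteration (\ref{iter}) for the Helmholtz problem (\ref{helm}) in the range (\ref{range}). Measured by the mean time, the splitting and parameter of \cite{APS} are optimal among all stencils shorter than a wavelength. Measured by the halving time, a noncommuting splitting of the block form replaces $\mu$ by $\sqrt\mu$, and no splitting of the same radius gives a better order. The constructions apply to every system (\ref{sys}), and they are sparse when $W$ is sparse and $T$ is diagonal.

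Three questions remain open. The lower bounds do not cover GMRES or Chebyshev acceleration of the outer iteration. For noncommuting splittings they bound the two convergence times, and not the spectral radius. Finally, if the block form is excluded and $1\ll\mu\ll\kappa^2$, we know only that the best halving time of Method III lies between the orders $\sqrt\mu$ and $\min\{\kappa,\mu\}$.

\end{document}
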